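# A short proof of the graphoid properties of independence concepts for credal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cozman's classification of the graphoid properties of regular-epistemic, regular-confirmational, type-5 epistemic and type-5 irrelevance and independence, for sets of probability measures on a finite space. The four concepts are treated together. All properties that depend on positivity follow from one lemma, and all failures follow from three examples. We also answer two questions left open by Cozman: when lower probabilities are positive, type-5 irrelevance satisfies reverse Contraction for every convex credal set, closed or not, but may violate it for a compact connected one. Complete and strong independence are covered as well.

*Keywords:* Graphoid properties; Credal sets; Regular conditioning; Epistemic irrelevance and independence

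## 1. Introduction

In this paper we revisit the graphoid properties of independence concepts for sets of probability measures. Cozman [3] determined which properties hold for four concepts based on regular conditioning, which require additional assumptions, and which fail. His analysis builds on Refs. [1,2,4]. No single statement in Ref. [3] is labeled as the main theorem; we take this classification (Theorems 2–10 there, with the accompanying counterexamples) as its main result.

The proof in Ref. [3], the shortest complete one we know, proceeds concept by concept, through seven separate arguments and seven examples. Our proof rests on one observation. Two of the concepts condition on values of a variable, and the other two condition on sets of values; under positivity (and convexity, where needed) this makes no difference. Each pair then inherits the properties that are immediate for the other pair. We prove the classification under the same or weaker hypotheses, without invoking any result of Ref. [3], and we settle both questions in its footnote 7.

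Section 2 fixes terminology. Section 3 contains the proofs, including those for complete and strong independence, and Section 4 offers closing remarks. We do not treat the full conditional probabilities, lexicographic probabilities and desirable gambles of Ref. [3, Section 4].

## 2. Basics: graphoid properties and convex sets

The possibility space $\Omega$ is finite. The letters $w,x,y,z$ denote values of variables $W,X,Y,Z$, and also the corresponding events. A tuple of variables counts as a variable, and $\mathbb I_H$ is the indicator of the event $H$.

Write $(Y\text{ IR }X\mid Z)$ for "$Y$ is irrelevant to $X$ given $Z$". The graphoid properties [5,9] are:

- **Symmetry:** $(X\text{ IR }Y\mid Z)\Rightarrow(Y\text{ IR }X\mid Z)$.
- **Redundancy:** $(X\text{ IR }Y\mid X)$.
- **Decomposition:** $(X\text{ IR }(W,Y)\mid Z)\Rightarrow(X\text{ IR }Y\mid Z)$.
- **Weak Union:** $(X\text{ IR }(W,Y)\mid Z)\Rightarrow(X\text{ IR }Y\mid (W,Z))$.
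- **Contraction:** $(X\text{ IR }Y\mid Z)\wedge(X\text{ IR }W\mid (Y,Z))\Rightarrow(X\text{ IR }(W,Y)\mid Z)$.
- **Intersection:** $(X\text{ IR }W\mid (Y,Z))\wedge(X\text{ IR }Y\mid (W,Z))\Rightarrow(X\text{ IR }(W,Y)\mid Z)$.

The last five are displayed in their *direct* forms. Exchanging the two sides of IR in every statement of a property gives its *reverse* form. Exchanging them in some statements but not all gives a *mixed* form.

We use two standard facts about $\mathbb R^d$ [11, Theorems 11.1 and 11.3, Corollary 13.1.1].

- **(S1)** Two nonempty sets have the same closed convex hull if and only if every linear function has the same infimum over both.
- **(S2)** If $p$ lies outside a nonempty convex set $Q$, not necessarily closed, then some linear $\ell$ satisfies $\ell(q)\ge\ell(p)$ for all $q\in Q$, with strict inequality for some $q\in Q$.

## 3. Credal sets

A *credal set* $\mathbb K$ is a nonempty set of probability measures on $\Omega$. It need not be closed or convex.

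### 3.1. Conditioning and four concepts of irrelevance

An event $H$ is *null* if $\mathbb P(H)=0$ for every $\mathbb P\in\mathbb K$. For non-null $H$, regular conditioning yields

$$\mathbb K(X|H)=\{\mathbb P(X|H):\mathbb P\in\mathbb K,\ \mathbb P(H)>0\}.$$

The lower expectation $\underline{\mathbb E}[f(X)|H]$ is the infimum of the expectation of $f$ over this set. We omit $H$ when $H=\Omega$. **Equalities between conditional objects are required, or asserted, only when the conditioning events are non-null.**

Conditioning $\sum_i\lambda_i\mathbb P_i$ on $H$ gives a mixture of those $\mathbb P_i(\cdot|H)$ that are defined, with weights proportional to $\lambda_i\mathbb P_i(H)$. Any such mixture arises from suitable $\lambda_i$. Hence

$$(\operatorname{conv}\mathbb K)(X|H)=\operatorname{conv}\big(\mathbb K(X|H)\big).\tag{1}$$

In particular, conditioning and marginalization preserve convexity.

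The four concepts derive from work by Levi [8], Walley [13], and de Campos and Moral [7]. Each declares $(Y\text{ IR }X\mid Z)$ when

$$\mathbb M(X|B,z)=\mathbb M(X|z)\quad\text{for all }B\text{ and }z,$$

with $\mathbb M$ and $B$ chosen as follows.

| | *Value* concepts: $B$ is a value of $Y$ | *Subset* concepts: $B$ is any set of values of $Y$ |
|---|---|---|
| *Confirmational* concepts: $\mathbb M(X\mid H)=\mathbb K(X\mid H)$ | regular-confirmational | type-5 |
| *Epistemic* concepts: $\mathbb M(X\mid H)=\overline{\operatorname{conv}}\,\mathbb K(X\mid H)$ | regular-epistemic | type-5 epistemic |

By (S1), the second row asks for equality of lower expectations, which is the definition in Ref. [3]. The words "value" and "subset" are borrowed from De Bock [6]. The two columns agree when $Y$ is binary. For each concept, *independence* means irrelevance in both directions.

Table 1 summarizes the classification, which Theorems 1–4 state precisely.

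**Table 1.** Properties of irrelevance. "Conditionally" means under positive lower probabilities and, for confirmational concepts, convexity.

| Property | Value concepts | Subset concepts |
|---|---|---|
| Both forms of Redundancy; direct Decomposition and Weak Union | always | always |
| Reverse Decomposition and Weak Union | conditionally | always |
| Reverse Contraction | always | conditionally |
| Symmetry; direct Contraction; Intersection; all mixed forms | fail | fail |

### 3.2. Graphoid properties that need no assumptions

We begin with the properties that can be read off the definitions.

**Theorem 1.** *For every credal set:*

*(a) all four concepts satisfy both forms of Redundancy, direct Decomposition and direct Weak Union;*

*(b) the value concepts satisfy reverse Contraction;*

*(c) the subset concepts satisfy reverse Decomposition and reverse Weak Union.*

**Proof.** Let $A$ and $B$ be values, or sets of values, of $X$ and $Y$ respectively, according to the concept.

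*Redundancy:* If $A\cap\{x\}$ is non-null, it equals $\{x\}$. Also, $\mathbb M(X|B,x)$ and $\mathbb M(X|x)$ both consist of the point mass at $x$.

*Direct Decomposition and Weak Union:* Let $J$ be $\Omega$ or $\{w\}$. Then $\mathbb M(Y|J,H)$ depends on $H$ only through $\mathbb M(W,Y|H)$. For confirmational concepts, condition each member of the latter set on $J$, where possible, and marginalize. For epistemic concepts, note that

$$\underline{\mathbb E}[g(Y)|J,H]\ge\alpha\iff\underline{\mathbb E}[(g(Y)-\alpha)\mathbb I_J|H]\ge0,\tag{2}$$

as both sides say that $\mathbb E_{\mathbb P}[(g(Y)-\alpha)\mathbb I_J\mathbb I_H]\ge0$ for all $\mathbb P\in\mathbb K$. So $\mathbb M(W,Y|A,z)=\mathbb M(W,Y|z)$ implies $\mathbb M(Y|J,A,z)=\mathbb M(Y|J,z)$.

*Part (b):* The premises give $\mathbb M(X|w,y,z)=\mathbb M(X|y,z)=\mathbb M(X|z)$.

*Part (c):* The events $B$, $\{w\}$ and $B\cap\{w\}$ are sets of values of $(W,Y)$. Hence $\mathbb M(X|B,z)$, $\mathbb M(X|w,z)$ and $\mathbb M(X|B,w,z)$ all equal $\mathbb M(X|z)$. □

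This proof merges the arguments for Theorems 2, 4, 6 and 9 of Ref. [3]. Expression (2) is the usual generalized Bayes rule, which appears there as Theorem 1.

### 3.3. Graphoid properties under positivity

The next lemma passes from values to sets of values.

**Lemma 1.** *Suppose $\mathbb M(X|v)=\mathbb M(X)$ for every non-null value $v$ of a variable $V$. In the confirmational case, suppose also that $\mathbb K(V,X)$ is convex. Then $\mathbb M(X|G)=\mathbb M(X)$ for every set $G$ of values of $V$ with $\inf_{\mathbb P\in\mathbb K}\mathbb P(G)>0$.*

**Proof.** The sets $S=\mathbb M(X)$ and $T=\mathbb M(X|G)$ are bounded and convex. Every $\mathbb P(X|G)$ is a mixture of distributions $\mathbb P(X|v)\in S$, so $T\subseteq S$.

Take $\varepsilon\in(0,1)$ with $\mathbb P(G)\ge\varepsilon$ for all $\mathbb P\in\mathbb K$. Then

$$\mathbb P(X)=\varepsilon\,\mathbb P(X|G)+\sum_{v:\,\mathbb P(v)>0}\big(\mathbb P(v)-\varepsilon\,\mathbb P(v|G)\big)\,\mathbb P(X|v),$$

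and the coefficients in the sum are nonnegative and add up to $1-\varepsilon$. Therefore

$$S\subseteq\varepsilon T+(1-\varepsilon)S.\tag{3}$$

(In the epistemic case the right side is compact and convex, so it contains the closed convex hull of $\mathbb K(X)$.)

Given $p_0\in S$, use (3) repeatedly to write $p_n=\varepsilon q_n+(1-\varepsilon)p_{n+1}$ with $q_n\in T$ and $p_{n+1}\in S$. As $S$ is bounded,

$$p_0=\sum_{n\ge0}\varepsilon(1-\varepsilon)^nq_n,$$

with positive weights adding up to one. If $p_0$ were outside $\operatorname{conv}\{q_0,q_1,\dots\}$, then (S2) would give a linear $\ell$ with $\ell(q_n)\ge\ell(p_0)$ for all $n$, strictly for some $n$. Applying $\ell$ to the series would yield $\ell(p_0)>\ell(p_0)$. Thus $p_0\in T$. □

For epistemic concepts, the lemma is in substance the positivity argument of Cozman and Walley [4]. The iteration is the one behind Rådström's cancellation law [10], and the last step is the known fact that convex sets in $\mathbb R^d$ contain their countable mixtures [12]. Combining these ideas covers sets that are not closed, with no case analysis at the boundary and no need for infima to be attained.

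Say that $V$ is *positive given $Z$* if

$$\inf\{\mathbb P(v|z):\mathbb P\in\mathbb K,\ \mathbb P(z)>0\}>0$$

whenever $\{V=v,Z=z\}$ is non-null. This holds for all variables when *lower probabilities are positive*, that is, when $\inf_{\mathbb P\in\mathbb K}\mathbb P(H)>0$ for every nonempty $H$.

**Theorem 2.** *For the confirmational concepts, assume that $\mathbb K(W,X,Y|z)$ is convex for every non-null $z$. Then:*

*(a) the value concepts satisfy reverse Decomposition if $Y$ is positive given $Z$, and reverse Weak Union if $W$ is positive given $Z$;*

*(b) the subset concepts satisfy reverse Contraction if $(W,Y)$ is positive given $Z$.*

**Proof.** Fix a non-null $z$. In each case $\mathbb M(X|w,y,z)=\mathbb M(X|z)$: this is the premise in (a), and it follows from the premises in (b) by Theorem 1(b). Apply Lemma 1 to $\mathbb K(\cdot|z)$ with $V=(W,Y)$.

*Decomposition:* Take $G=\{y\}$.

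*Weak Union:* Take $G=\{w\}$, to get $\mathbb M(X|w,z)=\mathbb M(X|z)=\mathbb M(X|w,y,z)$.

*Contraction:* Take any set $G$ of values of $(W,Y)$ with $G\cap\{z\}$ non-null. It contains a value whose lower probability given $z$ is positive, so the lemma applies. □

Theorem 2 contains Theorems 3, 5 and 7 of Ref. [3], where Weak Union is written with $W$ and $Y$ interchanged in the first two. For type-5 irrelevance, part (b) answers the first question in footnote 7 of Ref. [3]: closedness is not needed.

### 3.4. Graphoid properties that fail

We now show that the previous two theorems cannot be extended.

**Theorem 3.**

*(a) All four concepts fail Symmetry, direct Contraction, direct and reverse Intersection, and every mixed form, even for a polytope with positive lower probabilities.*

*(b) Without positivity, each conclusion of Theorem 2 fails for a polytope, and also for a convex set of strictly positive measures.*

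*(c) For the confirmational concepts, each conclusion of Theorem 2 fails for a compact connected credal set with positive lower probabilities.*

Examples 1, 2 and 3 prove the respective parts. In all of them $Z$ is constant, and $W$ and $Y$ take values $\pm1$. The first adapts the classical parity example of pairwise independent variables.

**Example 1.** Let $X$ also take values $\pm1$, and put $U=WY$. Let $\mathbb K$ be the convex hull of the eight distributions

$$(1+t\varphi)/8,\qquad t=\pm\tfrac12,\quad\varphi\in\{W,\,X,\,Y,\,WXY\}.$$

Every atom has probability at least $1/16$. Table 2 lists the means we need.

**Table 2.** Means under $(1+t\varphi)/8$.

| $\varphi$ | $\mathbb E[X]$ | $\mathbb E[X\mid w,y]$ | $\mathbb E[U]$ | $\mathbb E[U\mid w]$ | $\mathbb E[U\mid x]$ | $\mathbb E[U\mid w,x]$ |
|---|---|---|---|---|---|---|
| $W$ | 0 | 0 | 0 | 0 | 0 | 0 |
| $X$ | $t$ | $t$ | 0 | 0 | 0 | 0 |
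| $Y$ | 0 | 0 | 0 | $tw$ | 0 | $tw$ |
| $WXY$ | 0 | $twy$ | 0 | 0 | $tx$ | $tx$ |

Identify the distribution of a $\pm1$-valued variable with its mean, and put $I=[-\frac12,\frac12]$. By (1),

$$\mathbb K(X|w,y)=\mathbb K(U|w)=\mathbb K(U|x)=\mathbb K(U|w,x)=I,\qquad\mathbb K(U)=\{0\}.$$

Moreover $\mathbb K(X|B)=I$ for every nonempty set $B$ of values of $(W,Y)$: averaging gives one inclusion, and $\varphi=X$ gives the other. These sets are closed and convex, so what follows applies to all four concepts.

- *Symmetry* fails, as $U$ is irrelevant to $X$ but $X$ is not irrelevant to $U$.
- *Direct Contraction and Intersection* fail. Since $\mathbb K$ is invariant under permutations of $W,X,Y$, any two of these variables are independent, both unconditionally and given the third. Yet $X$ is not irrelevant to $(W,Y)$, as observing $X$ changes the lower expectation of $WY$.
- *Reverse Intersection* fails. We have $(W\text{ IR }U\mid X)$ and $(X\text{ IR }U\mid W)$, but $(W,X)$ is not irrelevant to $U$.

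Finally, as noted in Ref. [3], mixed forms reduce to Symmetry. A mixed form has a premise whose orientation is opposite to that of the conclusion. Make $Z$ constant. For Decomposition and Weak Union make $W$ constant; for the other two properties make constant whichever of $W,Y$ this premise does not relate to $X$. Any remaining premise is then trivially true, and the form becomes Symmetry. □

The other two examples satisfy, for all $w,x,y$,

$$\mathbb K(W,Y|x)=\mathbb K(W,Y),\qquad\mathbb K(X|w,y)=\mathbb K(X|y)=\mathbb K(X),\qquad\mathbb M(X|W=1)\ne\mathbb M(X).\tag{4}$$

This pattern refutes all three conclusions of Theorem 2.

- Under a value concept, $X$ and $(W,Y)$ are independent. However, $W$ is not irrelevant to $X$, and $Y$ is not irrelevant to $X$ given $W$. So reverse Decomposition (with $W$ and $Y$ interchanged) and reverse Weak Union fail.
- Under a subset concept, $Y$ is irrelevant to $X$, and $W$ is irrelevant to $X$ given $Y$, because $W$ and $Y$ are binary. The event $\{W=1\}$ shows that $(W,Y)$ is not irrelevant to $X$. So reverse Contraction fails.

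**Example 2.** Let $X$ take values $\pm1$, and let $\mathbb K$ be the polytope defined by the single constraint

$$\mathbb P(W=1,X=1)=\mathbb P(W=1,X=-1).$$

Then $\mathbb K(X|W=1)$ contains only the uniform distribution. Every other set in (4) is a full simplex. For $(W,Y)$, this is because $\mathbb K$ contains the product of any distribution of $(W,Y)$ with a uniform $X$. For $X$, by convexity it suffices to obtain the point mass at each $x$:

- if the conditioning event contains a value $(-1,y)$ of $(W,Y)$, put all mass on $(W,X,Y)=(-1,x,y)$;
- if it is $\{W=1,Y=y\}$, split the mass equally between $(1,x,y)$ and $(1,-x,-y)$.

So (4) holds for both choices of $\mathbb M$.

Now keep only the strictly positive members of $\mathbb K$. They form a convex set that is dense in $\mathbb K$, as one sees by mixing with the uniform measure. Each full simplex above becomes a convex dense set of strictly positive distributions, hence the open simplex. So (4) still holds. □

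**Example 3.** Let $X$ take values $-1,0,1$. For $y=\pm1$ put $a_y=\mathbb I_{\{X=y\}}-\mathbb I_{\{X=0\}}$, and define

$$C=\{(1+s\,a_y)/3:\ |s|\le\tfrac12,\ y=\pm1\}.$$

This set of distributions of $X$ consists of two segments crossing at the uniform distribution. Let $D$ contain the distributions of $(W,Y)$ whose four probabilities are at least $1/8$. Let $\mathbb K$ consist of all products of a member of $C$ with a member of $D$, together with

$$\mathbb P_t(w,x,y)=\big(1+t\,w\,a_y(x)\big)/12,\qquad0\le t\le\tfrac12.$$

This set is compact, and it is connected because $\mathbb P_0$ is one of the products. Every atom has probability at least $1/48$.

Under $\mathbb P_t$, both $(W,Y)$ and $(X,Y)$ are uniform, $\mathbb P_t(X|w,y)\in C$, and $\mathbb P_t(W,Y|x)\in D$. Hence the equalities in (4) hold, with common values $D$ and $C$. But for $t>0$,

$$\mathbb P_t(X|W=1)=\big(1+t(a_1+a_{-1})/2\big)/3\notin C,$$

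since $a_1$ and $a_{-1}$ are linearly independent. So (4) holds for the confirmational concepts. □

Example 3 answers the second question in footnote 7 of Ref. [3]: convexity cannot be dropped. The idea of averaging conditional distributions out of a non-convex set, while adding product measures to secure the required equalities, comes from Example 6 of Ref. [3].

### 3.5. Graphoid properties of the four concepts of independence

The symmetrized concepts require no further work.

**Theorem 4.** *All four concepts of independence satisfy Symmetry and Redundancy, and fail Contraction and Intersection even for a polytope with positive lower probabilities. The subset concepts satisfy Decomposition and Weak Union. The value concepts satisfy these two properties under the respective hypotheses of Theorem 2(a), and fail both in the circumstances of Theorem 3(b). Regular-confirmational independence also fails both in the circumstances of Theorem 3(c).*

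**Proof.** Symmetry holds by definition. A property that holds for irrelevance in both direct and reverse form holds for independence, so Theorems 1 and 2 give the other positive claims. For the failures, the relevant premises in Example 1 and in (4) were verified in both directions. □

This contains Theorems 8 and 10 of Ref. [3], along with its conclusions on regular-epistemic and regular-confirmational independence.

### 3.6. Graphoid properties of complete and strong independence

Variables $X$ and $Y$ are *completely independent* given $Z$ if each $\mathbb K(X,Y|z)$ consists of product distributions. They are *strongly independent* given $Z$ if each $\mathbb K(X,Y|z)$ is the convex hull of a set of product distributions. Thus strong independence satisfies Redundancy exactly when the sets $\mathbb K(X,Y|x)$ are convex. The remaining results of Ref. [3, Section 3] on these two concepts are as follows.

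**Theorem 5.** *Complete independence satisfies Symmetry, Redundancy, Decomposition, Weak Union and Contraction. It satisfies Intersection if every measure gives positive probability to every combination of values. Strong independence satisfies Symmetry, Decomposition and Weak Union, and fails Contraction and Intersection even for a polytope with positive lower probabilities.*

**Proof.** The claims on complete independence are the classical properties of stochastic independence [5,9], applied to each measure.

For strong independence, Symmetry is clear. Suppose $\mathbb K(W,X,Y|z)$ is the convex hull of products $p(X)q(W,Y)$, and let $J$ be $\Omega$ or $\{w\}$. By (1), $\mathbb K(X,Y|J,z)$ is the convex hull of the products $p(X)q(Y|J)$ with $q(J)>0$. This gives Decomposition and Weak Union. The next example gives the failures. □

**Example 4.** Let $W,X,Y$ take values $\pm1$. Let $\mathbb K$ be the convex hull of the eight products $(1\pm W/2)(1\pm X/2)(1\pm Y/2)/8$ and of $\mathbb P^*=(1+WXY/4)/8$.

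Conditioned on $y$, the eight products give the four distributions $(1\pm W/2)(1\pm X/2)/4$. The measure $\mathbb P^*$ gives $(1+yWX/4)/4$, the average of two of them. Without conditioning, it gives the average of all four. By symmetry, any two variables are strongly independent, both unconditionally and given the third.

However, $\mathbb P^*$ is the only maximizer of $\mathbb E[WXY]$ over $\mathbb K$, with value $1/4$ against at most $1/8$ for the products. It therefore belongs to every set whose convex hull is $\mathbb K$. As $X$ and $(W,Y)$ are dependent under $\mathbb P^*$, they are not strongly independent. □

## 4. Conclusion

The classification for the four concepts based on regular conditioning has a simple structure. Conditioning on values yields reverse Contraction, and conditioning on sets of values yields reverse Decomposition and Weak Union. Lemma 1 identifies the two kinds of conditioning when lower probabilities are positive and, for confirmational concepts, credal sets are convex. Pattern (4) separates them when either assumption is removed. Every other failure for these concepts comes from a single polytope with eight vertices.
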